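# Sharp Penalty Thresholds for Multiscale Poisson Models with Finely Binned Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

The library-based multiscale generalized linear model of Kolaczyk and Nowak fits a piecewise polynomial of order $D$ to the log-intensity of $n$ binned Poisson counts, at a charge of $c\log n$ per piece. We ask how large $c$ must be when the bins are finer than the data, so that the expected total count is only $n^{\beta+o(1)}$, $0<\beta\le1$. We find the exact thresholds for unconstrained maximum likelihood fits, $D\ge2$ and bounded log-intensities. Put $m=\lceil D/2\rceil$. If $c<D(1-\beta)/2$, the estimator is inconsistent at every such intensity. Above this value it obeys a Hellinger oracle inequality whose remainder has exponent $\beta+m(1-\beta)-2c$, and this exponent is attained when it is positive. For a fixed piecewise polynomial log-intensity with at least one knot, the threshold for counting the pieces correctly is the larger of $\{\beta+m(1-\beta)\}/2$ and $m(1-\beta)+2r\beta/(2r+1)$. Here $r$ is the order of the first discontinuous derivative at the smoothest knot. The dependence on $D$ comes from the faces of cyclic polytopes.

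**Key words:** Changepoint, cyclic polytope, minimal penalty, photon counts, piecewise polynomial, recursive partitioning.

## 1 Introduction

Penalized likelihood is a standard way to divide a series of counts into simple components. Kolaczyk and Nowak (2003) fit a polynomial generalized linear model (GLM) of order $D$ on each interval of a partition. They search a library containing every partition of the $n$ sampling bins, and charge $(D+2)\log n$ per interval. Their leading example is a gamma-ray burst, where both the intensity and the number of its components are of interest.

In that example the instrument recorded photon arrival times, and the number of bins was chosen by the analyst. It is natural to take very many bins, so as to lose no timing information. The penalty then grows although the data do not change. Is this an artifact of the risk analysis, or must the penalty really pay for empty bins?

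We show that it must, and we determine the price for Poisson counts with bounded log-intensity and $D\ge2$. A log-polynomial piece can concentrate on several isolated photons at once and vanish between them. With freely placed knots it captures $D/2$ photons on average. Each contributes about $\log(n/N)$ to the log-likelihood, where $N$ is the order of the total count. This mechanism competes with two others: rare, nearly empty windows, and the freedom to slide a true knot onto such a window. We prove that these three mechanisms give the exact thresholds for consistency, for an oracle inequality, and for counting the components of a fixed piecewise polynomial.

Minimal penalties originate with Birgé and Massart (2007) in the Gaussian setting; Arlot (2019) gives a survey. For Poisson data, Kolaczyk and Nowak (2003) and Willett and Nowak (2007) obtain sufficient penalties for quantized estimators. Cleynen and Lebarbier (2014) treat unquantized piecewise constant fits, with bin means bounded away from zero and pieces containing at least a multiple of $\log^2n$ bins. Birgé (2007) and Baraud and Chen (2020) replace maximum likelihood by estimators built from robust tests.

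On counting components, the closest work we know is that of Zheng, Eckley and Fearnhead (2022). Following Yao (1988), they show that $c>1$ suffices in several Gaussian models. Yu, Chatterjee and Xu (2022) handle arbitrary degree under sub-Gaussian noise, with an unspecified large constant. These results give sufficient penalties. Ours are matched by lower bounds, and they cover bin means that tend to zero.

Section 2 defines the estimator and describes its degenerate pieces. Section 3 states the results, and Section 4 specializes them to the models used for gamma-ray bursts. Section 5 discusses their scope. Proofs are in the appendix.

## 2 The Model at Fine Resolution.

### 2.1 *The Estimator.*

Let $y_1,\dots,y_n$ be independent Poisson variables with means
$$\mu_i=\frac Nn\,e^{\theta_i},\qquad \theta_i=n\int_{(i-1)/n}^{i/n}f(t)\,dt,\qquad |f|\le C .$$
We assume throughout that $N=N_n\le n$ and $\log N/\log n\to\beta\in(0,1]$. The case $N=n$ is that of Kolaczyk and Nowak. Fix $D\ge2$ and put $m=\lceil D/2\rceil$. All polynomials have degree less than $D$.

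For an interval $I$ of bins, let $\mathcal E_I$ be the closure in $[0,\infty)^I$ of the vectors $(e^{q(i)})_{i\in I}$, with $q$ a polynomial. Taking the closure ensures that the likelihood attains its maximum. For a partition $\mathcal P$ into intervals, write $g\in\mathcal E(\mathcal P)$ if $g|_I\in\mathcal E_I$ for each $I\in\mathcal P$. For fixed $c>0$, let
$$(\hat{\mathcal P},\hat\mu)\in\arg\max_{\mathcal P,\ g\in\mathcal E(\mathcal P)}\{\ell(g)-c\log n\cdot\#(\mathcal P)\},\qquad \ell(g)=\sum_i(y_i\log g_i-g_i).$$

With $c=D+2$ this is the estimator in equation (3) of Kolaczyk and Nowak (2003). Their risk proof passes to bounded, quantized polynomials. We keep the unconstrained fits that a GLM routine seeks. We use the Poisson loss of their Corollary 1, without normalization:
$$H(g,\mu)=\sum_i(\sqrt{g_i}-\sqrt{\mu_i})^2 .$$
Consistency means that $H(\hat\mu,\mu)/N\to0$ in probability.

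### 2.2 *Pieces That Interpolate the Data.*

Call a bin *occupied* if its count is positive.

**Lemma 1** *Suppose that $I$ has $s$ occupied interior bins and $s'$ occupied end bins. If $2s+s'\le D-1$, then $y|_I\in\mathcal E_I$.*

This is a discrete form of the neighborliness of cyclic polytopes (Gale 1963). The connection between faces and boundary maximum likelihood estimates is also classical (Barndorff-Nielsen 1978; Fienberg and Rinaldo 2012).

An interior photon uses two degrees of the polynomial, and a photon at a knot uses one. A single piece can therefore capture $m$ photons, and a long run of pieces can capture $D/2$ per piece.

## 3 Properties of the Estimator.

Define
$$c_0=\frac{D(1-\beta)}2,\qquad c_1=\max\Big\{c_0,\ \frac{\beta+m(1-\beta)}2\Big\},\qquad \zeta=\beta+m(1-\beta)-2c .$$

### 3.1 *Risk Properties.*

Fix any $C'\ge C$, and call a vector $\rho$ *moderate* if $|\log(n\rho_i/N)|\le C'$ for all $i$. Our benchmark is
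$$\mathcal O_n(f)=\min\{H(\rho,\mu)+\#(\mathcal P)\log n:\ \rho\in\mathcal E(\mathcal P)\text{ moderate}\}.$$

**Theorem 1**

*i. If $c<c_0$, there is $a>0$ such that $P\{H(\hat\mu,\mu)\ge aN\}\to1$ for every $f$ with $|f|\le C$.*

*ii. If $c>c_0$ and $\epsilon>0$, there is $A$ such that, for all large $n$ and all $f$ with $|f|\le C$,*
$$E\{H(\hat\mu,\mu)+\#(\hat{\mathcal P})\log n\}\le A\{\mathcal O_n(f)+n^{\zeta+\epsilon}\}.$$

*iii. If $c>c_0$, $\zeta>0$ and $f=0$, then both $H(\hat\mu,\mu)$ and $\#(\hat{\mathcal P})$ equal $n^{\zeta+o_P(1)}$.*

Thus $c_1$ is the threshold for an oracle inequality without remainder. For $\beta<1$ the transition at $c_0$ is discontinuous. Just below $c_0$ the loss has exponent $\beta$, whereas $\zeta$ tends to $\beta-\lfloor D/2\rfloor(1-\beta)$ as $c\downarrow c_0$.

**Corollary 1** *Let $0<\alpha<D$, $1\le p<\infty$, $1/p<\alpha+1/2$ and $q>0$. Let $\mathcal F$ consist of the functions bounded by $C$ in a ball of $B^\alpha_{p,q}([0,1])$ centered at zero. The bound*
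$$\sup_{f\in\mathcal F}N^{-1}E\,H(\hat\mu,\mu)=O\{(\log n/N)^{2\alpha/(2\alpha+1)}\}$$
*holds if $c$ is greater than*
$$\max\Big\{c_0,\ \frac{m(1-\beta)}2+\frac{\alpha\beta}{2\alpha+1}\Big\},$$
*and fails if $c$ is less than this value.*

### 3.2 *The Number of Components.*

Now fix $f$ equal to a polynomial $p_j$ on $(\tau_j,\tau_{j+1}]$, where $0=\tau_0<\dots<\tau_{K+1}=1$ and $p_j\ne p_{j-1}$. Let $r_j$ be the order of vanishing of $p_j-p_{j-1}$ at $\tau_j$. Thus $r_j=0$ at a jump and $r_j=1$ at a kink. Put $c_2=c_1$ if $K=0$. Otherwise put
$$c_2=\max\Big\{c_1,\ m(1-\beta)+\frac{2r}{2r+1}\beta\Big\},\qquad r=\max_{1\le j\le K}r_j .$$

**Theorem 2** *For such an $f$, if $c>c_2$ then $P\{\#(\hat{\mathcal P})=K+1\}\to1$. If $c<c_2$, then $P\{\#(\hat{\mathcal P})>K+1\}\to1$.*

The new term has a simple source. A spurious piece ordinarily needs two new knots. A true knot, however, can slide past about $N^{2r/(2r+1)}$ photons at bounded cost in log-likelihood. This is the localization scale studied by Yu *et al.* (2022). Anywhere in that range, a spurious piece needs only one new knot.

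We always have $c_2<m$, and $c_2\to m$ as $\beta\to0$ when $K\ge1$. Hence $\lceil D/2\rceil$ is the smallest constant that counts correctly for every $\beta$ and every such $f$.

## 4 Applications.

Kolaczyk and Nowak fit piecewise linear and piecewise quadratic log-intensities to their burst. The thresholds for these two models are as follows.

| Goal | $D=2$ | $D=3$ |
|---|---|---|
| Consistency on $\mathcal F$ | $1-\beta$ | $3(1-\beta)/2$ |
| Oracle inequality; no false knots when $K=0$ | $\max\{1-\beta,\ 1/2\}$ | $\max\{3(1-\beta)/2,\ 1-\beta/2\}$ |
| Correct count, $r=0$ | $\max\{1-\beta,\ 1/2\}$ | $\max\{2(1-\beta),\ 1-\beta/2\}$ |
| Correct count, $r=1$ | $1-\beta/3$ | $2-4\beta/3$ |

Two consequences bear on the choice of penalty. First, the photon count cannot always serve as the sample size. Suppose $N=n^\beta$, and use the Schwarz penalty $\frac12(D+1)\log N$, which counts $D$ coefficients and one knot. By Theorem 1, the estimator is inconsistent whenever $1/\beta>2+1/D$.

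Second, penalties are often calibrated on signal-free data, as Scargle *et al.* (2013) do for piecewise constant fits. For our estimator such a calibration can be too low. A single pulse with exponential rise and decay (Norris *et al.* 1996), and no background, has $K=r=1$. Take $D=2$ and any $c$ strictly between $\max\{1-\beta,1/2\}$ and $1-\beta/3$. With probability tending to one, the estimator leaves a constant intensity unsplit but cuts the pulse into too many pieces. This occurs even when $N=n$, for $1/2<c<2/3$.

## 5 Discussion.

When $\beta=1$, the thresholds at a given $f$ do not involve the number of fitted coefficients. When $\beta<1$ they do, because that number limits how many photons a piece can isolate. This effect belongs to the unconstrained estimator, since a known bound on the fitted log-intensity excludes the fits of Lemma 1.

Our upper bounds use the coding argument of Barron and Cover (1991), together with rounded intervals of the kind used for scan statistics (Rivera and Walther 2013). The sharp constants come from describing positions at two resolutions, and from sharing each described position between two neighbors.

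We have not treated $c$ equal to a threshold, other exponential families, or $D=1$. The construction in Lemma 6 fails for $D=1$, because a constant piece cannot hold both a spike and a void. Our bounds also neglect terms of order $\log\log n$ per piece, so they are not a finite-sample calibration.

## 6 Appendix: Proofs.

Write
$$u=\log n,\qquad L=\log(n/N)=(1-\beta+o(1))u,\qquad \nu_I=|I|N/n,\qquad \hat k=\#(\hat{\mathcal P}).$$
A subscript $I$ restricts $\ell$ or $H$ to $I$, and $\|q\|_I=\max_I|q|$. The positive constants $A$ and $a$ may change from line to line. Except in the proof of Theorem 2, they do not depend on $f$. We take $n$ large throughout.

*Proof of Lemma 1:* Let $\pi$ be the product of $(i-i_0)^2$ over the occupied interior bins $i_0$, and of the distances from $i$ to the occupied end bins. On $I$ this is a nonnegative polynomial of degree $2s+s'$, which vanishes exactly at the occupied bins. There are fewer than $D$ of these, so a polynomial $q$ interpolates $\log y_i$ there. Then $e^{q-T\pi}\to y|_I$ as $T\to\infty$. ∎

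For every interval $I$, direct calculation gives
$$\ell_I(y)-\ell_I(\mu)\ge\sum_I\mu_i+(L-C-1)\sum_Iy_i. \tag{1}$$

### 6.1 *Preliminary Bounds.*

We use four facts about polynomials.

* **(P1)** $|q(i)-q(i')|\le A\|q\|_I|i-i'|/|I|$ for $i,i'\in I$.
* **(P2)** If $|I|\ge D$, $I\subset J$ and $|J|\le3|I|$, then $\|q\|_J\le A\|q\|_I$.
* **(P3)** For $\delta\le1$, the ball $\{\|q\|_I\le R\}$ has a $\delta R$-net with at most $(3/\delta)^D$ elements.
* **(P4)** If $\rho,g\in\mathcal E_I$, $\rho$ is moderate and $H_I(g,\rho)\le a\nu_I$, then $g=\rho e^q$ with $\|q\|_I^2\le AH_I(g,\rho)/\nu_I$.

The first two follow by Lagrange interpolation at $D$ nearly equally spaced bins, (P1) being trivial if $|I|<D$. The third is the usual volume bound. By (P1), $|q|\ge\|q\|_I/2$ on at least $a|I|$ bins. Hence $H_I(\rho e^q,\rho)\ge a\nu_I\min(\|q\|_I^2,1)$, and (P4) follows on taking limits.

The set $\mathcal E_I$ is invariant under $g\mapsto tg$ and $g\mapsto g^t$ for $t>0$. Differentiating at $t=1$, any maximizer $g$ of $\ell_I$ over $\mathcal E_I$ satisfies
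$$\sum_Ig_i=\sum_Iy_i,\qquad \sum_Ig_i\log g_i=\sum_Iy_i\log g_i. \tag{2}$$
We also use the elementary bound
$$\ell(g)\le\ell(\bar g)+\sum_i(\bar g_i-g_i)\qquad\text{for }\bar g\ge g. \tag{3}$$

**Lemma 2** *Let $\mathcal R$ be a nonrandom set of moderate vectors, of bounded size. On an event $\Omega$ of probability at least $1-n^{-4}$, the following hold for all intervals $I$, polynomials $q$, vectors $\rho\in\mathcal R$, and $g\in\mathcal E_I$ with $\sum_Ig_i\le n^2$:*

*(a)* $\big|\sum_I(y_i-\mu_i)q(i)\big|\le A\|q\|_I(\sqrt{\nu_Iu}+u)$;

*(b)* $\ell_I(\mu)-\ell_I(\rho)\le A\{H_I(\rho,\mu)+u\}$;

*(c)* $\ell_I(g)-\ell_I(\mu)\le Au-H_I(g,\mu)/2$.

*Proof:* For $q=1$, part (a) is Bernstein's inequality with a union bound. Summation by parts and (P1) give the general case. Part (b) follows from Markov's inequality, a union bound, and
$$Ee^{\ell_I(\mu)-\ell_I(\rho)}=\exp\sum_I(\mu_i-\rho_i)^2/\rho_i\le e^{AH_I(\rho,\mu)}. \tag{4}$$

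For (c), first let $g=e^q$. The set $\{q\ge-2u\}$ consists of at most $D$ intervals, on which $|q|\le2u$. On each of them use (P3) to choose $\bar q$ with $q\le\bar q\le q+n^{-3}$. Put $\bar g=e^{\bar q}$ there and $\bar g=n^{-2}$ elsewhere. Then $\bar g\ge g$, $\sum_I(\bar g_i-g_i)\le1$, and $\bar g$ lies in a nonrandom set of size $n^A$. Being finite, this set also serves for limits $g$.

Since $E\exp[\{\ell_I(\bar g)-\ell_I(\mu)\}/2]=\exp\{-H_I(\bar g,\mu)/2\}$, a union bound gives $\ell_I(\bar g)-\ell_I(\mu)\le Au-H_I(\bar g,\mu)$ for all $I$ and $\bar g$. Now use (3) and $H_I(g,\mu)\le2H_I(\bar g,\mu)+2$. ∎

By (2) and part (a), part (c) applies on $\Omega$ to every maximizer.

### 6.2 *Approximating a Single Piece.*

Call $I$ *long* if $\nu_I\ge u^7$, and *short* otherwise.

**Lemma 3** *On $\Omega$, let $g$ maximize $\ell_I$ over $\mathcal E_I$, where $I$ is long. Let $\rho\in\mathcal R$ satisfy $\rho|_I\in\mathcal E_I$, and put $B=H_I(\rho,\mu)$. Then $\ell_I(g)-\ell_I(\rho)\le A(B+u)$.*

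*If moreover $B\le u^3$ and $I^-\subset I$ is an interval with $|I\setminus I^-|\le u^{-6}|I|$, then*
$$\ell_I(g)\le\ell_{I^-}(\rho e^{\bar q})+\ell_{I\setminus I^-}(\rho)+A$$
*for some $\bar q$ in a set of at most $u^A$ polynomials determined by $I^-$.*

*Proof:* Lemma 2 gives $0\le\ell_I(g)-\ell_I(\rho)\le A(B+u)-H_I(g,\mu)/2$. This proves the first statement. If $B\le u^3$, it also gives $H_I(g,\rho)\le Au^3$. By (P4), $g=\rho e^q$ with
$$\|q\|_I\le R:=A(u^3/\nu_{I^-})^{1/2}\le Au^{-2}.$$
Use (P3) to choose $\bar q$ with $\|q-\bar q\|_{I^-}\le u^{-3}R$. Put $q'=\bar q1_{I^-}$ and $d=q-q'$. Then $\sum_I\rho d^2\le Au^{-3}$ and $\sum_I\rho(q^2+q'^2)\le Au^3$. With $\psi(x)=e^x-1-x$,
$$\ell_I(\rho e^q)-\ell_I(\rho e^{q'})=\sum_I(y-\mu)d+\sum_I(\mu-\rho)d-\sum_I\rho\{\psi(q)-\psi(q')\}.$$
The first sum is $O(1/u)$, by Lemma 2(a) on $I^-$ and on the at most two remaining intervals. The other two are $O(1)$ by Cauchy–Schwarz, since $B\le u^3$ and $|\psi(q)-\psi(q')|\le A|d|(|q|+|q'|)$. ∎

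Now let $I$ be short. On $\Omega$, by (2) and Lemma 2(a), some polynomial $q$ has $\sum_Ie^q\le Au^7$ and brings $\ell_I(e^q)$ within $1$ of its maximum. Divide $I$ into the maximal intervals on which $q\ge-2u$ or $q<-2u$. We call these *high* and *low segments*. There are at most $D$ of them.

Let $\Lambda=\{\lfloor(1+u^{-9})^j\rfloor:j\ge0\}\cap[1,2n]$, a set of at most $Au^{10}$ lengths. Given a high segment $J$ and either one of its ends, keep that end fixed and round the length up to $\Lambda$. Call the result $J^+$, truncated to $\{1,\dots,n\}$ if necessary. Then $|J^+\setminus J|\le u^{-9}|J|$.

**Lemma 4** *Some $\bar q$, in a set of at most $u^A$ polynomials determined by $J^+$, satisfies $\bar q\ge q$ on $J$ and $\sum_{J^+}e^{\bar q}\le\sum_Je^q+1$.*

*Proof:* We have $\|q\|_J\le2u$. Either $J^+=J$ or $|J|\ge u^9$, so (P2) gives $\|q\|_{J^+}\le Au$. By (P1), $\max_{J^+}q\le\max_Jq+1$, and $q\ge\max_Jq-1$ on at least $a|J|/u$ bins of $J$. Hence $\max_{J^+}e^q\le Au^8/|J|$, and $\sum_{J^+\setminus J}e^q\le A/u$. By (P3), choose $\bar q$ with $q\le\bar q\le q+u^{-9}$ on $J^+$. This adds at most $Au^{-2}$ to the sum. ∎

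### 6.3 *Describing a Partition.*

Write pieces as $(s,t]$, with integer knots $s$ and $t$. Put $b=\lceil n/N\rceil$. The *coarse position* of a knot $t$ is $\lfloor t/b\rfloor$, which takes at most $N+1$ values. The *interior* of $(s,t]$ is $(b\lfloor s/b\rfloor+b,\ b\lfloor t/b\rfloor]$. It omits at most $2b$ bins of the piece.

Suppose the coarse position of one end of a long piece is known. Start from that end of its interior, and take the greatest length in $\Lambda$ that fits inside the piece. This gives an interval $I^-$ as required in Lemma 3. We call it a *core*.

Fix a nonrandom moderate vector $\phi$. Consider a partition into $k$ pieces, in which some or all of the long pieces have cores. Define $g'$ to be $\rho e^{\bar q}$ on each core, $\phi$ on the rest of the long pieces, and $e^q$ on each short piece. Define $h$ to be $\rho e^{\bar q}$ on each core, zero on the interior of each short piece, and $\phi$ elsewhere. Set
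$$\bar g=h+n^{-2}+\sum_{J\text{ high}}e^{\bar q_J}1_{J^+},$$
where $\bar q_J$ is given by Lemma 4. Then $\bar g\ge g'$ and $\sum(\bar g_i-g_i')\le Ak$. By (3),
$$\ell(g')\le\ell(\bar g)+Ak. \tag{5}$$

The vector $\bar g$ is determined by three kinds of information.

1. *Small items*, with at most $u^A$ possibilities per piece. These are the type of the piece, its pattern of segments, the lengths in $\Lambda$, the indices of $\rho$ and of the polynomials $\bar q$, and which ends are anchored. For a short piece we also record the difference between the coarse positions of its ends.
2. *Coarse anchors.* These are the coarse positions of enough knots to determine those of both ends of every short piece, and of one end of every long piece.
3. *Fine anchors.* These are the exact positions of enough points that every segment has one known end. Given the coarse information, each has at most $Au^7e^L$ possibilities.

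We call the logarithm of a number of possibilities its *cost*. A fine anchor thus costs $L+O(\log u)$. Anchoring the common ends of consecutive pairs of segments, a short piece needs at most $m$ fine anchors.

**Lemma 5** *Consider a chain of $v$ consecutive pieces, read from either end. If its starting knot is known exactly, then for some $z\le v/2$ it suffices to give $z$ coarse anchors and at most $mz+(v-2z)D/2$ fine anchors. If only the coarse position of that knot is known, the same holds with $m$ in place of $D/2$.*

*Proof:* Group the pieces in order. If the first ungrouped piece is short, it forms a group alone. If it is long, pair it with the next piece, if there is one. Let $z$ be the number of pairs, and give the coarse position of the far end of each pair. By induction the start of every group is coarsely known, so these anchors suffice. At most $v-z$ pieces are short, which proves the second statement.

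For the first, allow $m$ fine anchors per pair and $D/2$ per unpaired piece. A maximal run of $j$ short pieces has at most $jD$ segments. It therefore needs at most $\lceil jD/2\rceil\le m+(j-1)D/2$ fine anchors.

If a long piece precedes the run, assign to the run the pair containing that piece. Distinct runs receive distinct pairs, and at least $j-1$ pieces of the run are unpaired. The allowance is therefore sufficient. Otherwise the run begins the chain, and all its pieces are unpaired. Its first segment already has a known end, so $\lceil(jD-1)/2\rceil\le jD/2$ anchors suffice. ∎

Finally, $Ee^{\ell(\bar g)-\ell(\mu)}=1$ for each fixed $\bar g$. Every nonrandom finite set $\mathcal G$ of such vectors therefore satisfies
$$P\Big\{\max_{\mathcal G}\ell(\bar g)-\ell(\mu)>\log|\mathcal G|+x\Big\}\le e^{-x}. \tag{6}$$

### 6.4 *Nearly Empty Windows.*

**Lemma 6** *Fix $\sigma>0$, and let $W$ be an interval with $\sigma u\le\sum_W\mu_i\le\sigma u+e^C$. With probability at least $an^{-\sigma}$, it contains an interval $I$ with $y|_I\in\mathcal E_I$ and*
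$$\ell_I(y)-\ell_I(\mu)\ge\sigma u+mL-A .$$

*Proof:* Mark $m-1$ consecutive blocks of $b$ bins at the left end of $W$, and one at the right end. Each has total mean between $a$ and $A$. With probability at least $an^{-\sigma}$, each marked block has total count one and the rest of $W$ is empty.

Let $I$ end at the last occupied bin. Let it start at the first occupied bin if $m\ge2$, and at the left end of $W$ if $m=1$. Lemma 1 applies, since $2m-2\le D-1$ and $1\le D-1$. The bound follows from (1). ∎

We call such a window *successful*. An interval $T$ with $\nu_T/u\to\infty$ contains $a\nu_T/u$ disjoint windows, and they succeed independently.

### 6.5 *Proofs of the Main Results.*

*Proof of Theorem 1:* We begin with (ii). Let $(\mathcal P^\circ,\rho)$ attain $\mathcal O_n=\mathcal O_n(f)$, and take $\mathcal R=\{\rho\}$ and $\phi=\rho$. The common refinement of $\hat{\mathcal P}$ and $\mathcal P^\circ$ has $k$ pieces, with $\hat k\le k\le\hat k+\#(\mathcal P^\circ)$. Its maximized log-likelihood is at least $\ell(\hat\mu)$.

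Give a core to each long piece of the refinement with $H_I(\rho,\mu)\le u^3$. On $\Omega$, Lemma 3 and (5) yield
$$\ell(\hat\mu)\le\ell(\bar g)+Ak+AH(\rho,\mu).$$
Apply Lemma 5 from the knot $0$. The coarse anchors are ordered, and $z\le N$ because each pair contains a long piece. They therefore have at most $(2eN/z)^z$ possibilities. For given $(k,z)$, the cost of $\bar g$ is at most
$$w(k,z)=z\log(2eN/z)+L\{mz+(k-2z)D/2\}+Ak\log u .$$
Use (6) with $x=7u$ for each $(k,z)$, and enlarge the constant in $w$. With probability at least $1-2n^{-4}$,
$$cuk-A\mathcal O_n\le\ell(\hat\mu)-\ell(\mu)\le w(k,z)+A\mathcal O_n. \tag{7}$$
The left inequality comes from comparing $\hat\mu$ with $\rho$ and using Lemma 2(b).

Choose $c'\in(c_0,c)$ with $2(c-c')<\epsilon$. Since $DL/2\le c'u$ and $z\log(eZ/z)\le Z$ for all $Z>0$,
$$w(k,z)-c'uk\le2Ne^{mL-2c'u}+Ak\log u\le n^{\zeta+\epsilon}+Ak\log u .$$
Thus (7) gives $uk\le A(\mathcal O_n+n^{\zeta+\epsilon})$. Summing Lemma 2(c) over $\hat{\mathcal P}$ and using the left side of (7), we obtain $H(\hat\mu,\mu)\le A(u\hat k+\mathcal O_n)$.

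By (2), we always have $H(\hat\mu,\mu)+u\hat k\le\sum y_i+\sum\mu_i+nu$. By Cauchy–Schwarz, the exceptional event contributes $o(1)$ to the expectation. This proves (ii).

For the lower bounds, put $\mu^0_i=N/n$ and $Y=\sum y_i$. With probability tending to one, $aN\le Y\le AN$. By (2),
$$G:=\ell(\hat\mu)-\ell(\mu^0)=\sum_i\{\hat\mu_i\log(\hat\mu_i/\mu_i^0)-\hat\mu_i+\mu_i^0\}. \tag{8}$$

To prove (i), we interpolate all the data. If $D$ is even, cut just after every $m$th occupied bin. If $D$ is odd, take the occupied bins in groups of $D$, and cut just before the $m$th and just after the last in each group. The two resulting pieces hold $m-1$ and $m$ occupied bins, the second with both ends occupied. In either case, cut after each leftover occupied bin.

Lemma 1 gives $y\in\mathcal E(\mathcal P)$ with $\#(\mathcal P)\le2Y/D+D$. If $c<c_0$, optimality implies
$$G\ge Y(L-1)-cu(2Y/D+D)\ge aNu .$$
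In (8), the bins with $\hat\mu_i\le4\mu_i$ contribute at most $AN$. On the others, $\hat\mu_i\le4(\sqrt{\hat\mu_i}-\sqrt{\mu_i})^2$ and $\log(\hat\mu_i/\mu^0_i)\le Au$. Hence $G\le AN+AuH(\hat\mu,\mu)$, which proves (i).

The upper bounds in (iii) follow from (ii), since $\mathcal O_n(0)=u$. For the lower bounds we need only $c\ge c_0$ and $\zeta>0$. Take $0<\epsilon<\zeta/2$ and $\sigma=2c-m(1-\beta)+\epsilon>0$. By Lemma 6 and Chebyshev's inequality, there are $M\ge n^{\zeta-2\epsilon}$ disjoint successful windows with probability tending to one.

Fit $y$ on their intervals $I$, and $\mu=\mu^0$ elsewhere. This uses at most $2M+1$ pieces, so
$$G\ge M(\sigma u+mL-A-2cu)\ge M .$$
Lemma 2(c) gives $G\le Au\hat k$. The inequality $x\log x-x+1\le A(1+\log_+x)(\sqrt x-1)^2$, applied in (8), gives $G\le AuH(\hat\mu,\mu)$. Since $\epsilon$ is arbitrary, (iii) follows. ∎

*Proof of Corollary 1:* Uniformly over $\mathcal F$, the best $L_2$ approximation by a piecewise polynomial with $d$ free pieces has error $O(d^{-\alpha})$ (DeVore 1998, Section 6.3). Average this approximation over the bins, and make each bin containing a knot a separate piece. This gives at most $2d$ polynomial pieces, with mean squared distance $O(d^{-2\alpha})$ from $\theta$.

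Replace each polynomial by the least squares fit to $\theta$ on its piece. That fit has mean square at most $C^2$, so (P1) bounds it by $AC$. With $C'=AC$ we obtain $\mathcal O_n(f)\le A(Nd^{-2\alpha}+du)$.

Optimize over $d$. Theorem 1(ii) gives the stated rate when $c>c_0$ and $\zeta<\beta/(2\alpha+1)$. If $c<c_0$, the rate fails by (i). If $c\ge c_0$ and $\zeta>\beta/(2\alpha+1)$, it fails at $f=0$ by the lower bound just proved. ∎

*Proof of Theorem 2:* Let $\rho^j$ be the mean vector obtained by using $p_j$ in place of $f$ on all of $[0,1]$. Enlarge $C'$ so that these vectors are moderate, and put $\mathcal R=\{\rho^0,\dots,\rho^K\}$. Let $\mu^\circ$ equal $\rho^j$ on $(\lfloor n\tau_j\rfloor,\lfloor n\tau_{j+1}\rfloor]$. It differs from $\mu$ in at most $K$ bins. With $\kappa=\hat k-K-1$, comparison with $\mu^\circ$ gives
$$\ell(\hat\mu)-\ell(\mu)\ge c\kappa u-O_P(1). \tag{9}$$

We first show that, for any $c>0$ and any fixed $k_1$, with probability tending to one,
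$$\hat k\le k_1\ \Longrightarrow\ H(\hat\mu,\mu)\le Au,\quad \kappa\ge0,\quad \ell(\hat\mu)-\ell(\mu)\le(c_2\kappa+o(1))u. \tag{10}$$
The first conclusion follows from (9) and Lemma 2(c).

*Locating the knots.* Put $w_j=(u^2/N)^{1/(2r_j+1)}$ for $1\le j\le K$. Suppose that $\hat{\mathcal P}$ has no knot within $nw_j$ of $n\tau_j$. Let $J$ and $J'$ be the runs of $\lfloor nw_j/2\rfloor$ whole bins immediately to its left and right. Since $Nw_j\ge u^2$, (P4) applies on both. It bounds $\log(\hat\mu/\rho^{j-1})$ on $J$, and $\log(\hat\mu/\rho^j)$ on $J'$, in absolute value by
$$A\{u/(Nw_j)\}^{1/2}=Au^{-1/2}w_j^{r_j}.$$
As $\hat\mu$ is positive on at least $D$ bins of the piece containing $J\cup J'$, its logarithm is a single polynomial on that piece. By (P2), $\|\log(\rho^j/\rho^{j-1})\|_{J'}\le Au^{-1/2}w_j^{r_j}$. But this norm is at least $aw_j^{r_j}$, a contradiction.

So we may choose a knot $t_j$ of $\hat{\mathcal P}$ within $nw_j$ of each $n\tau_j$. In particular $\kappa\ge0$. Put $t_0=0$, $t_{K+1}=n$ and $w_0=w_{K+1}=0$.

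*Approximating the fit.* The stretch $(t_j,t_{j+1}]$ lies in the nonrandom set $V_j$ of bins in $(n\tau_j-nw_j,\ n\tau_{j+1}+nw_{j+1}]$. We have $H_{V_j}(\rho^j,\mu)\le Au^2$.

Let $X_t=\ell_{(0,t]}(\rho^j)-\ell_{(0,t]}(\mu)$. Then $e^{X_t}$ is a martingale and $e^{-X_t}$ is a submartingale. For fixed $s<s'$, Doob's inequality and (4) give
$$P\Big\{\max_{t\ge s}(X_t-X_s)>x\Big\}\le e^{-x},\qquad P\Big\{\max_{s\le t\le s'}(X_s-X_t)>x\Big\}\le e^{AH_{(s,s']}(\rho^j,\mu)-x}. \tag{11}$$
Cut $V_j$ into at most $Au^2$ intervals, on each of which $H(\rho^j,\mu)\le A$. Apply (11) to each with $x=3\log u$. With probability tending to one,
$$\ell_S(\rho^j)-\ell_S(\mu)\le6\log u\qquad\text{for all }j\text{ and all intervals }S\subset V_j. \tag{12}$$

Now apply Section 6.3 to $\hat{\mathcal P}$ with $\phi=\mu$. Give every long piece a core, using $\rho^j$ in the $j$th stretch. Lemma 3, (12) and (5) give $\ell(\hat\mu)\le\ell(\bar g)+O(\log u)$.

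*Counting the approximations.* The longest piece in each stretch has at least $an$ bins. Choose its core by rounding its ends inward to multiples of $\lceil n/u^7\rceil$. This is a small item and needs no anchor. The other $\kappa$ pieces form chains, each starting at some $t_j$. We check that a chain of $v$ pieces costs at most $(vc_2+o(1))u$.

* If $K=0$, the starting knot is known exactly. By Lemma 5 the cost is at most $z(\log N+mL)+(v-2z)DL/2+o(u)$.
* If $K\ge1$ and $r=0$, the coarse position of $t_j$ has at most $Au^2$ possibilities. By Lemma 5 the cost is at most $z(\log N+mL)+(v-2z)mL+o(u)$.
* If $K\ge1$ and $r\ge1$, put $\gamma=2r/(2r+1)>1/2$. The coarse position of $t_j$ has at most $Au^2N^\gamma$ possibilities. Pair the pieces from the far end of the chain, and give the coarse position of the common knot of each pair. If $v$ is odd, also give that of $t_j$. Use $m$ fine anchors per short piece. The cost is at most $v(\gamma\log N+mL)+o(u)$.

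In each case the definition of $c_2$ gives the required bound. Applying (6) with $x=\sqrt u$, for each of the finitely many values of $\kappa$, proves (10).

*Sufficiency.* Let $c>c_2$. Then $c>c_0$, $\zeta<0$ and $\mathcal O_n(f)\le Au$. Theorem 1(ii) gives $E\hat k\le A$, so $P(\hat k>k_1)\le A/k_1$. When $\hat k\le k_1$, (9) and (10) force $\kappa=0$, outside an event of vanishing probability. Let $k_1\to\infty$.

*Necessity.* Let $c<c_2$, and apply (10) with $k_1=K+1$. Outside an event of vanishing probability, $\hat k\le K+1$ implies
$$\hat k=K+1,\qquad H(\hat\mu,\mu)\le Au,\qquad \ell(\hat\mu)-\ell(\mu)\le o(u). \tag{13}$$
We rule this out in three cases, which exhaust $c<c_2$.

If $c<c_0$, then (13) contradicts Theorem 1(i).

If $2c<\beta+m(1-\beta)$, choose $\sigma\in(0,\beta)$ with $\sigma+m(1-\beta)>2c$. With probability tending to one, the first true piece contains a successful window. Inserting its interval $I$ into $\mu^\circ$ adds at most two pieces and gains at least $(2c+a)u$. Given (13), this contradicts optimality.

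Finally, let $K\ge1$ and $c<m(1-\beta)+\gamma\beta$, where $\gamma=2r/(2r+1)$. Choose $j$ with $r_j=r$ and a constant $M\ge1$. Let $T$ be the set of bins in $(\lfloor n\tau_j\rfloor,\ n\tau_j+MnN^{-1/(2r+1)}]$. Then $H_T(\rho^{j-1},\mu)=O(1)$. By (11), extending $\rho^{j-1}$ over an initial part of $T$ loses only $O_P(1)$ in log-likelihood, uniformly over all such parts.

If $r\ge1$, then $\nu_T\sim MN^\gamma$. Choose $\sigma\in(0,\gamma\beta)$ with $\sigma+m(1-\beta)>c$. With probability tending to one, $T$ contains a successful window, and we take its interval $I$.

If $r=0$, then $\beta<1$ and $\nu_T\to M$. For large $M$, the set $T$ contains $m$ occupied bins with limiting probability as close to one as we wish. Let $I$ run from the first of these to the $m$th, and apply Lemma 1 and (1).

In both cases $y|_I\in\mathcal E_I$ and $\ell_I(y)-\ell_I(\mu)\ge(c+a)u$. Modify $\mu^\circ$ by continuing $\rho^{j-1}$ up to $I$, fitting $y$ on $I$, and resuming $\rho^j$ afterward. This adds one piece and gains at least $(c+a)u-O_P(1)$. Given (13), this again contradicts optimality. ∎
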